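# When Does Reparameterization Help Prefix-tuning? Exact Rates for Prompt Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Prefix-tuning usually generates its key and value prompts from common parameters. Le et al. (2025) modeled a prefixed attention head as a mixture of experts and argued that this sharing speeds up prompt estimation. Their argument compares a pointwise bound of order $\sqrt{\log(n)/n}$ for shared prompts with a minimax lower bound for nonshared prompts. We compare the two models under the same criteria and obtain sharp answers. At a fixed truth, over-specified least squares has Voronoi loss of order $n^{-1/2}$ with sharing, and it is inconsistent without sharing. In the minimax sense, for at most $L\ge2$ prompts whose keys are $\Delta$-separated and whose values are a $\Lambda$-Lipschitz function of the keys, the Wasserstein risk has exact order

$$
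\min\Big\{1,\ \ n^{-1/2}\Delta^{-(2L-2)},\ \ \Lambda^{\frac{2L-2}{2L-1}}\,n^{-\frac1{4L-2}}\Big\}.
$$

The nonshared model is the case $\Lambda=\infty$. The results hold under a nondegeneracy condition on the frozen head, which we verify for softmax attention.

## 1 Introduction

Prompt-tuning (Lester et al., 2021) and prefix-tuning (Li & Liang, 2021) adapt a frozen transformer by learning a few extra tokens. In both methods, the key and the value of a learned token usually come from one underlying vector. Le et al. (2025) found that removing this link lowers accuracy on vision and language benchmarks. They proposed a statistical explanation based on mixtures of experts (MoE).

That explanation leaves the size of the benefit open. Its upper bounds concern one fixed truth, contain a logarithm, and have constants that depend on the truth in an unspecified way. Its lower bound concerns the worst case over all truths. Later analyses of zero-initialized attention (Diep et al., 2025) and of softmax MoE regression (Nguyen et al., 2025) give bounds of the same kinds. As far as we know, the minimax rate has not been determined for either prefix model, and no gap between them has been proved at a fixed truth.

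**Contribution.** **(i)** We show that nonshared, over-specified least squares is inconsistent at every regular truth. With probability bounded away from zero, it places a prompt on the boundary of the parameter set (Theorem 4.3). **(ii)** For shared prompts, we remove the logarithm from the Voronoi rate. Our bound is nonasymptotic, is explicit in the key separation, and needs no curvature of the activations (Theorem 4.4). **(iii)** Our main result gives the minimax risk up to constants, jointly in the sample size, the key separation and the strength of sharing (Theorem 4.5). It rests on a new moment comparison inequality for key–value pairs (Lemma A.3).

**Organization.** Section 2 recalls the model and the known rates, and Section 3 introduces a quantitative notion of sharing. Section 4 states the results, and Section 5 discusses their limits. The appendices contain all proofs and an account of related work.

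**Notation.** We write $[n]=\{1,\dots,n\}$. For a vector $u$, $\|u\|$ is its Euclidean norm, $u^{(i)}$ is its $i$-th coordinate, and $u^\alpha$ is a monomial of degree $|\alpha|$. The norm $\|\phi\|_{C^r}$ is the largest absolute value of a partial derivative of order at most $r$ on the parameter domain. Constants in $\lesssim$ and $\asymp$ may depend on the frozen head and on the fixed quantities $d,q,L',R,\rho,\nu,\mu$ defined below. Unless stated otherwise, they do not depend on $n,\Lambda,\Delta$ or the mixing measures.

## 2 Background

### 2.1 Prefix-tuning as a mixture of experts

One output row of a prefixed attention head is a softmax average of $N\ge1$ frozen experts and several prefix experts (Le et al., 2024; 2025). Frozen expert $j$ has score $x^\top A_jx+a_j$ and output $h_j(x)\in\mathbb R^q$, where $x\in\mathbb R^d$. A prompt $(p^K,p^V)$ with bias $b$ acts only through

$$
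\text{its key } k=Bp^K,\qquad \text{its value } v=Cp^V,\qquad \text{its weight } w=e^b,
$$

where $B$ and $C$ are frozen matrices. Put $z=(k,v)$ and collect the prompts in the mixing measure $G=\sum_iw_i\delta_{z_i}$. The head computes

$$
f_G(x)=\frac{\sum_{j=1}^Ne^{x^\top A_jx+a_j}h_j(x)+\int v\,e^{k^\top x}\,dG}{T_G(x)},\qquad
T_G(x)=\sum_{j=1}^Ne^{x^\top A_jx+a_j}+\int e^{k^\top x}\,dG. \tag{1}
$$

Le et al. (2025) take $q=1$. We allow any $q$.

### 2.2 Known convergence rates

Theorems 4.1–4.3 of Le et al. (2025) concern least squares with $L'$ fitted prompts and $L<L'$ true ones. They state the following.

- **(R1)** For nonshared prompts and every $r\in\mathbb N$, the worst-case risk in a loss $\mathcal D_{1,r}$ is at least of order $n^{-1/2}$.
- **(R2)** If $p^K=p^V=p$, a loss $\mathcal D_2$ is $\mathcal O_P(\sqrt{\log(n)/n})$.
- **(R3)** If $p^K=\bar\sigma_1(W_1p)$ and $p^V=\bar\sigma_2(W_2p)$, a loss $\mathcal D_3$ has the same rate. Here the activations are assumed smooth, with $\bar\sigma_2''\ne0$ at the truth.

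Each loss assigns every fitted atom to the nearest true atom. It then adds the mass errors of these cells to weighted powers of the parameter errors. The power is $r$ in $\mathcal D_{1,r}$. In $\mathcal D_2$ and $\mathcal D_3$, it is one for singleton cells and two for other cells, and the parameters are $p$ and $(W_1p,W_2p)$, respectively.

## 3 Motivation: Measuring the Shared Structure

If two prompts have the same key, then (1) depends on their values only through a weighted mean. Reparameterization can remove this ambiguity by forcing close keys to carry close values. We therefore call $G$ **$\Lambda$-shared**, for $\Lambda\ge1$, if

$$
\|v_i-v_{i'}\|\le\Lambda\|k_i-k_{i'}\|\quad\text{for all atoms } z_i,z_{i'} \text{ of } G. \tag{2}
$$

The choice $\Lambda=\infty$ means no constraint. The map from keys to values need not be known or smooth.

Two examples show that (R2) and (R3) need qualification. They explain our assumptions and our estimation target.

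**The frozen head must be nondegenerate.** Take $d=N=B=C=1$ and $A_1=a_1=h_1=0$, with shared prompts $0$ and $1$. Then $f_G(x)=w_2e^x/(1+w_1+w_2e^x)$ determines only $w_2/(1+w_1)$. Hence (R2) cannot hold for every frozen head.

**Only projected values can be estimated.** Take $d=2$, $C=(1,1)$, $\bar\sigma_1=\bar\sigma_2=\tanh$, and one scalar prompt $p=1$. The choices $W_2=(1,2)^\top$ and $W_2=(2,1)^\top$ both satisfy the hypotheses of (R3), and they give the same data distribution. No estimator is consistent in $\mathcal D_3$ at both. We accordingly measure errors in $(k,v)$.

## 4 Theoretical Analysis of Prompt Estimation

**Setting.** Fix $R\ge1$ and $1\le L\le L'$, and let $\mathcal Z=\{(k,v):\|k\|\le R,\ \|v\|\le R\}$. Let $\mathcal G_\ell$ be the set of nonnegative measures on $\mathcal Z$ with at most $\ell$ support points and mass at most $R$. We observe i.i.d. pairs

$$
Y_i=f_{G_*}(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\qquad \varepsilon_i\mid X_i\sim\mathcal N(0,\nu^2I_q),\qquad i\in[n],
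$$

where $G_*\in\mathcal G_L$ and $\nu>0$. Let $\mathcal H\subset\mathcal G_{L'}$ contain $G_*$. A *least squares estimator over $\mathcal H$* is a measurable $\widehat G_n\in\mathcal H$ for which

$$
\mathrm{RSS}(G)=\sum_{i=1}^n\|Y_i-f_G(X_i)\|^2
$$

is within $1$ of its infimum over $\mathcal H$. It is *exact* if it attains the infimum.

**Assumptions.** An *exponential polynomial* is a finite linear combination of functions $x^\alpha e^{k^\top x}$ with $k\in\mathbb R^d$. From Proposition 4.2 onward, we assume the following.

*(F.1) The support $\mathcal X$ of $\mu$ is bounded, and each $h_j$ is bounded on $\mathcal X$.*

*(F.2) Let $G\in\mathcal G_{L'}$, and let $U$ and $V$ be exponential polynomials with values in $\mathbb R^q$ and $\mathbb R$. If $U=f_GV$ holds $\mu$-almost everywhere, then $U\equiv0$ and $V\equiv0$.*

The proofs of (R2) and (R3) use a linear independence property of this type without verifying it. The next proposition gives a sufficient condition.

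**Proposition 4.1.** *Suppose that $\mu$ has a Lebesgue density, the $h_j$ are polynomials, and the quadratic forms $x^\top A_jx$ are pairwise distinct. If $h_j\not\equiv h_{j'}$ for two indices whose forms are nonzero, then (F.2) holds.*

**Example.** In an attention head, $x$ stacks tokens $x_1,\dots,x_N$. The forms are $x_1^\top W^Q(W^K)^\top x_j/\sqrt{d_v}$, and $h_j(x)=(W^V)^\top x_j$. For inputs with a density, the proposition applies whenever $N\ge3$, $W^Q(W^K)^\top\ne0$ and $W^V\neq0$.

All our results go through a finite vector of moments:

$$
m(G)=\Big(\int k^\alpha\,dG,\ \int v\,k^\alpha\,dG\Big)_{|\alpha|\le2L'-1},\qquad \mathcal M(G,G')=\|m(G)-m(G')\|.
$$

**Proposition 4.2.** *For all $G,G'\in\mathcal G_{L'}$,*

$$
\mathcal M(G,G')\lesssim\|f_G-f_{G'}\|_{L^2(\mu)}\le\sup_{\mathcal X}\|f_G-f_{G'}\|\lesssim\mathcal M(G,G'). \tag{3}
$$

*Moreover, there is a constant $c_0$, independent of $\mathcal H$ and $G_*$, such that every least squares estimator satisfies*

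$$
\mathbb P\big(\mathcal M(\widehat G_n,G_*)>c_0t/\sqrt n\big)\le e^{-t^2}\qquad\text{for all } n\ge1,\ t\ge1. \tag{4}
$$

Both propositions are proved in Appendix C. By (3) and (4), the regression function is estimated uniformly at rate $n^{-1/2}$, with or without sharing. The two models differ when we try to recover the prompts.

### 4.1 Without Reparameterization (Nonshared Structures)

Let $\Theta\subset\mathcal Z$ be compact, and let $0<w_-<w_+\le R/L'$. The nonshared class is

$$
\mathcal H_{\rm ns}=\Big\{\sum_{i=1}^\ell w_i\delta_{z_i}:\ 1\le\ell\le L',\ w_i\in[w_-,w_+],\ z_i\in\Theta\Big\}.
$$

**Theorem 4.3.** *Let $L'>L$. Suppose that $G_*$ has $L$ atoms in the interior of $\Theta$, with distinct keys and with weights in $(2w_-,w_+)$. Then every exact least squares estimator over $\mathcal H_{\rm ns}$ satisfies*

$$
\liminf_{n\to\infty}\ \mathbb P\big(\widehat G_n\text{ has an atom on the boundary of }\Theta\big)>0.
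$$

The proof is in Appendix B.1. A boundary atom has weight at least $w_-$ and stays a fixed distance away from every true atom. Hence $\liminf_n\mathbb E\,\mathcal D_{1,r}(\widehat G_n,G_*)>0$ for every $r$.

This replaces the bound $n^{-1/2}$ in (R1) by a constant. It also holds at each fixed truth satisfying the hypotheses, including truths that are themselves shared. The condition on the weights ensures that a true atom can be split in two within the class.

### 4.2 With Reparameterization (Shared Structures)

**Voronoi loss.** Write $G_*=\sum_{j=1}^Lw_j^*\delta_{z_j^*}$. In the manner of Manole & Ho (2022), let $\mathcal V_j$ index the atoms of $G$ whose nearest true key is $k_j^*$, with ties broken arbitrarily. Define

$$
\mathcal D(G,G_*)=\sum_{j=1}^L\bigg[\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Big\|\sum_{i\in\mathcal V_j}w_i(z_i-z_j^*)\Big\|+\sum_{i\in\mathcal V_j}w_i\|z_i-z_j^*\|^2\bigg].
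$$

For a singleton cell, the middle term is the usual first-order error. For a larger cell, it controls the weighted mean of the fitted atoms to first order, which $\mathcal D_2$ and $\mathcal D_3$ do not.

**Theorem 4.4.** *Suppose that every member of $\mathcal H$ is $\Lambda$-shared, with $\Lambda<\infty$, and that the $L$ true keys are at least $\Delta\in(0,1]$ apart. For all $n\ge1$ and $t\ge1$, with probability at least $1-e^{-t^2}$,*

$$
\mathcal D(\widehat G_n,G_*)\lesssim\frac{1+\Lambda^2\Delta^2}{\Delta^{2L}}\cdot\frac t{\sqrt n}.
$$

The proof is in Appendix B.2. No lower bound on the weights is needed. The order $n^{-1/2}$ is locally minimax whenever a weight is free to vary. Indeed, changing that weight by $n^{-1/2}$ keeps the Kullback–Leibler divergence of the samples bounded, while $\mathcal D$ dominates the error in total mass.

#### 4.2.1 Simple linear setting

Let $p^K=p^V=p$, with $B$ injective. Then (2) holds with $\Lambda=\max\{1,\|CB^+\|\}$, where $B^+$ is the pseudoinverse.

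On a compact parameter set, the weights $e^{b_i}$ are bounded below. When $\mathcal D$ is small, every fitted atom is therefore close to a true atom. The cells defined by keys and by prompts then agree, and a term-by-term comparison gives $\mathcal D_2\le c\,\mathcal D$, with $c$ depending on $G_*$, $B$ and the parameter set. When $\mathcal D$ is not small, the same inequality holds because $\mathcal D_2$ is bounded. Thus (R2) improves to

$$
\mathbb E\,\mathcal D_2(\widehat G_n,G_*)=\mathcal O(n^{-1/2}).
$$

#### 4.2.2 One-layer neural network setting

Let $k=B\bar\sigma_1(W_1p)$ and $v=C\bar\sigma_2(W_2p)$, where $p,W_1,W_2$ are bounded and learned. Suppose that $B$ is injective and that $\|W_1u\|\ge\kappa\|u\|$ for all $u$ and a fixed $\kappa\in(0,1]$. Suppose also that, on bounded intervals, $\bar\sigma_1$ is bi-Lipschitz and $\bar\sigma_2$ is Lipschitz. Then (2) holds with $\Lambda=\mathcal O(1/\kappa)$, so Theorem 4.4 applies.

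This covers linear and ReLU value activations, which (R3) excludes. If in addition $C$ is injective and $\bar\sigma_2$ is bi-Lipschitz on bounded intervals, the comparison above gives $\mathbb E\,\mathcal D_3=\mathcal O(n^{-1/2})$. Some condition on $W_1$ is needed, because prompts that differ by an element of its kernel have the same key.

### 4.3 Minimax Rates from Shared to Nonshared Structures

When keys may collide, we use the Wasserstein distance in its form for measures of unequal mass:

$$
\mathcal W(G,G')=\sup\Big\{\int\phi\,d(G-G'):\ |\phi|\le1,\ \phi\text{ is 1-Lipschitz on }\mathcal Z\Big\}.
$$

Fix $2\le s\le L$ and $\rho\in(0,1]$. Let $\mathcal G(\Lambda,\Delta)$ consist of the $\Lambda$-shared measures in $\mathcal G_L$ with two properties:

- distinct atoms have keys at least $\Delta$ apart;
- no ball of radius $\rho$ contains the keys of more than $s$ atoms.

The second property is vacuous for $s=L$, which is the case quoted in the abstract. Put

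$$
r_n(\Lambda,\Delta)=\min\Big\{1,\ \ n^{-1/2}\Delta^{-(2s-2)},\ \ \Lambda^{\frac{2s-2}{2s-1}}\,n^{-\frac1{4s-2}}\Big\}.
$$

**Theorem 4.5.** *Uniformly over $n\ge1$, $\Lambda\in[1,\infty]$ and $\Delta\in[0,1/(3s)]$,*

$$
\inf_{\overline G_n}\ \sup_{G_*\in\mathcal G(\Lambda,\Delta)}\mathbb E\,\mathcal W(\overline G_n,G_*)\asymp r_n(\Lambda,\Delta),
$$

*where the infimum is over all estimators. Least squares over any $\mathcal H$ with $G_*\in\mathcal H\subset\mathcal G(\Lambda,\Delta)$ satisfies the upper bound.*

*Moreover, for each $t\ge1$ there is an estimator $\widetilde G_n$, which uses neither $\Lambda$ nor $\Delta$, with the following property. If $G_*\in\mathcal G(\Lambda,\Delta)$, then $\mathcal W(\widetilde G_n,G_*)\lesssim t\,r_n(\Lambda,\Delta)$ with probability at least $1-e^{-t^2}$.*

The proof is in Appendix B.3. The theorem gives three regimes.

| Key separation | Shared ($\Lambda$ fixed) | Nonshared ($\Lambda=\infty$) |
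|---|---|---|
| $\Delta\le n^{-1/(4s-4)}$ | $n^{-1/(4s-2)}$ | $1$ |
| $n^{-1/(4s-4)}\le\Delta\le n^{-1/(4s-2)}$ | $n^{-1/(4s-2)}$ | $n^{-1/2}\Delta^{-(2s-2)}$ |
| $\Delta\ge n^{-1/(4s-2)}$ | $n^{-1/2}\Delta^{-(2s-2)}$ | $n^{-1/2}\Delta^{-(2s-2)}$ |

Sharing therefore improves the order of the minimax risk exactly when $\Delta=o(n^{-1/(4s-2)})$. The next result shows that knowing a smooth reparameterization does not improve the worst-case exponent.

**Corollary 4.6.** *Fix $\Lambda<\infty$ and $\mathcal H\subset\mathcal G(\Lambda,0)$. Let $z:[0,t_0]\to\mathcal Z$ be a $C^{2s-1}$ curve with $z'(0)\ne0$. Suppose that $\mathcal H$ contains all measures with $s$ atoms on this curve and with weights in some nonempty open interval of positive numbers. Then the minimax $\mathcal W$-risk over $\mathcal H$ has exact order $n^{-1/(4s-2)}$, with constants depending on $\mathcal H$, and least squares attains it.*

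The proof is in Appendix B.4. To apply it, let $p$ move along a segment and take $s=L$. The simple linear model with at most $L$ prompts then has minimax rate $n^{-1/(4L-2)}$. So does the network model of Section 4.2.2 with smooth activations.

## 5 Discussion and Conclusion

Reparameterization has two separate statistical effects. When the true keys are well separated, it prevents over-specified least squares from sending prompts to the boundary. A different estimator can achieve this without sharing. When the true keys are crowded, sharing lowers the minimax risk, and Theorem 4.5 gives the exact order of the gain.

The analysis has several limitations. It treats one well-specified attention row and global minimizers, so it does not describe gradient training or, by itself, explain differences in test accuracy. The lower constant in (3) comes from a compactness argument, and we do not track its dependence on the dimension or the prompt length. Determining that dependence remains open.

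---

# Supplement to "When Does Reparameterization Help Prefix-tuning?"

Appendix A proves three deterministic lemmas. Appendix B proves the theorems. Appendix C proves Propositions 4.1 and 4.2, and uses only Lemma A.1 from the earlier appendices. Appendix D discusses related work.

## A Moment Comparison Inequalities

**Interpolation.** Write $\int_{[y_0,\dots,y_r]}g$ for the integral of $g(\sum_it_iy_i)$ over $\{t_i\ge0,\ \sum_it_i=1\}$ with respect to $dt_1\cdots dt_r$. For a smooth $\phi$ and possibly repeated nodes, the Newton formula of Kergin (1980) and Micchelli (1980) states that

$$
\phi(k)=\sum_{r=0}^{M-1}\int_{[y_0,\dots,y_r]}D^r\phi\,[k-y_0,\dots,k-y_{r-1}]+\int_{[y_0,\dots,y_{M-1},k]}D^M\phi\,[k-y_0,\dots,k-y_{M-1}].
$$

Let $M\le2L'$, and let all points lie in the ball $\{\|k\|\le R\}$. The sum is a polynomial $H$ of degree at most $M-1$ with coefficients $\lesssim\|\phi\|_{C^{M-1}}$, and

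$$
|\phi(k)-H(k)|\lesssim\|\phi\|_{C^M}\prod_{i=0}^{M-1}\|k-y_i\|. \tag{5}
$$

**Cutoffs.** Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that equals $1$ for $\|k\|\le1/4$ and $0$ for $\|k\|\ge1/3$. For a set $S$ of at most $2L'$ atoms and $\tau\in(0,1]$, put

$$
\chi_{S,\tau}(k)=1-\prod_{(y,v)\in S}\big(1-\beta((k-y)/\tau)\big).
$$

This function equals $1$ at the keys of $S$ and vanishes at distance at least $\tau$ from them. It satisfies $\|\chi_{S,\tau}\|_{C^r}\lesssim\tau^{-r}$ for $r\le 2L'$.

**Lemma A.1.** *If a signed measure $\sigma$ is supported on at most $M\le2L'$ points of the key ball, then every smooth $\phi$ satisfies*

$$
\Big|\int\phi\,d\sigma\Big|\lesssim\|\phi\|_{C^{M-1}}\max_{|\alpha|\le M-1}\Big|\int k^\alpha d\sigma\Big|. \tag{6}
$$

*Consequently, if $F(k,v)$ is smooth and affine in $v$, then for $G,G'\in\mathcal G_{L'}$,*

$$
\Big|\int F\,d(G-G')\Big|\lesssim\|F\|_{C^{2L'}}\,\mathcal M(G,G'). \tag{7}
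$$

*Proof.* Interpolate at the support of $\sigma$. By (5), $\int\phi\,d\sigma=\int H\,d\sigma$, which gives (6). For (7), apply (6) to the key marginals of $G-G'$ and of each $v^{(u)}(G-G')$. ∎

Let $\mathcal D_0$ denote the loss $\mathcal D$ with $\|z_i-z_j^*\|^2$ replaced by $\|k_i-k_j^*\|^2$ in the last term.

**Lemma A.2.** *Suppose that the $L$ keys of $G_*$ are at least $\Delta\in(0,1]$ apart. For every $G\in\mathcal G_{L'}$, with $\mathcal M=\mathcal M(G,G_*)$,*

$$
\sum_j\sum_{i\in\mathcal V_j}w_i\|k_i-k_j^*\|^2\lesssim\Delta^{-(2L-2)}\mathcal M,\qquad \mathcal D_0(G,G_*)\lesssim\Delta^{-2L}\mathcal M.
$$

*Proof.* Let $P(k)=\prod_j\|k-k_j^*\|^2$. Since $\int P\,dG_*=0$, inequality (7) gives $\int P\,dG\lesssim\mathcal M$. If $i\in\mathcal V_j$ and $l\ne j$, then $\|k_i-k_l^*\|\ge\Delta/2$. This proves the first bound.

Put $\chi_j(k)=\beta((k-k_j^*)/\Delta)$, and let $H_j$ interpolate $\chi_j$ at the true keys, each taken twice. The coefficients of $H_j$ are $\lesssim\Delta^{-2L}$, and (5) gives $|\chi_j-H_j|\lesssim\Delta^{-2L}P$.

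If $k_i$ is within $\Delta/4$ of some true key, then $\chi_j(k_i)=\mathbf 1\{i\in\mathcal V_j\}$. Otherwise $P(k_i)\ge(\Delta/4)^{2L}$. In both cases,

$$
|\mathbf 1\{i\in\mathcal V_j\}-H_j(k_i)|\lesssim\Delta^{-2L}P(k_i).
$$

Also $H_j(k_l^*)=\mathbf 1\{l=j\}$. If $\ell$ is the constant $1$ or a coordinate of $z-z_j^*$, it follows from (7) that

$$
\Big|\sum_{i\in\mathcal V_j}w_i\ell(z_i)-w_j^*\ell(z_j^*)\Big|\lesssim\Big|\int\ell H_j\,d(G-G_*)\Big|+\Delta^{-2L}\int P\,dG\lesssim\Delta^{-2L}\mathcal M.
$$

These quantities bound the remaining terms of $\mathcal D_0$. ∎

Let $\omega_G(\tau)$ be the largest distance $\|z-z'\|$ between atoms of $G$ whose keys are at most $\tau$ apart. For the zero measure, set $\omega_G=0$.

**Lemma A.3 (key–value comparison).** *For all $G,G'\in\mathcal G(\infty,0)$ and $\tau\in(0,1]$,*

$$
\mathcal W(G,G')\lesssim\omega_G(\tau)+\omega_{G'}(\tau)+\tau^{-(2s-2)}\mathcal M(G,G').
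$$

A direct use of (6) on $2s$ points would give the power $2s-1$. Steps 2 and 4 below save one power, which is what makes Theorem 4.5 sharp.

*Proof.* Write $\mathcal M=\mathcal M(G,G')$.

**Step 1 – Localization.** Join two points in the union of the supports if their keys are within $\rho/(2L)$. The keys of a connected component $Z$ lie in a ball of radius $\rho$, so $|Z|\le2s$. Let $\sigma$ be the restriction of $G-G'$ to $Z$. Applying (7) with the cutoff $\chi_{Z,\rho/(2L)}$ gives

$$
\Big|\int k^\alpha d\sigma\Big|+\Big\|\int v\,k^\alpha d\sigma\Big\|\lesssim\mathcal M,\qquad|\alpha|\le2s-1. \tag{8}
$$

There are at most $2L$ components. It therefore suffices to bound $\int\phi\,d\sigma$ for one component and one admissible test function $\phi$. If $|Z|=1$, the bound follows from (8).

Otherwise, choose $z_a,z_b\in Z$ with $\|z_a-z_b\|=D:=\operatorname{diam}Z>0$. Subtracting $\phi(z_a)$ from $\phi$ changes the integral by $\lesssim\mathcal M$. We may thus assume that $|\phi|\le D$ on the convex hull of $Z$.

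Split $Z$ into connected components $S$ by joining points whose keys are within $\tau/(2s)$. The keys of each $S$ are within $\tau$ of one another.

**Step 2 – Affine functions with a zero.** Let $\ell$ be affine in $z$, with $\|\nabla\ell\|\le3$, and suppose that $\ell$ vanishes at some point of $Z$. The key marginal of $\ell\sigma$ then has at most $2s-1$ support points. By (8), its moments of degree at most $2s-2$ are $\lesssim\mathcal M$. Applying (6) with $M=2s-1$ to $\chi_{S,\tau/(2s)}$ gives

$$
\Big|\int_S\ell\,d\sigma\Big|\lesssim\tau^{-(2s-2)}\mathcal M. \tag{9}
$$

**Step 3 – Affine approximation.** Let $\bar z$ and $\bar z'$ be the barycenters of $G|_S$ and $G'|_S$. If a restriction is zero, use any point of $S$ in its place. Since $\phi$ is 1-Lipschitz, there is an affine $\ell_S$ with $\|\nabla\ell_S\|\le1$ that agrees with $\phi$ at $\bar z$ and $\bar z'$.

Every atom of $G|_S$ is within $\omega_G(\tau)$ of $\bar z$, and $\int_S\ell_S\,dG=G(S)\phi(\bar z)$. The same holds for $G'$. Therefore

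$$
\Big|\int_S(\phi-\ell_S)\,d\sigma\Big|\le G(S)\,\omega_G(\tau)+G'(S)\,\omega_{G'}(\tau). \tag{10}
$$

**Step 4 – Splitting the affine function.** We have $|\ell_S(z_a)|\le|\phi(\bar z)|+D\le2D$. Define

$$
\ell_1(z)=\ell_S(z_a)\frac{\langle z-z_b,\,z_a-z_b\rangle}{D^2},\qquad\ell_2=\ell_S-\ell_1.
$$

Then $\ell_1(z_b)=\ell_2(z_a)=0$, $\|\nabla\ell_1\|\le2$ and $\|\nabla\ell_2\|\le3$. Hence (9) applies to both functions. Adding (10) and summing over $S$ completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 4.3

In this proof, constants $c$ and the constants in $\mathcal O(\cdot)$ may depend on $G_*$ and $\mathcal H_{\rm ns}$. They do not depend on the small number $\eta\in(0,1)$ introduced in Step 2. Put $u_n=\sqrt n\,\mathcal M(\widehat G_n,G_*)$, which is $\mathcal O_P(1)$ by (4).

**Step 1 – The gradient function.** Define

$$
\Phi_G(k,v)=\frac1{\sqrt n}\sum_{i=1}^n\big\langle Y_i-f_G(X_i),\,v-f_G(X_i)\big\rangle\frac{e^{k^\top X_i}}{T_G(X_i)}.
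$$

This function is affine in $v$. Write $\widehat\Phi=\Phi_{\widehat G_n}$ and $\Phi_*=\Phi_{G_*}$. Differentiating (1) gives $\nabla_{z_i}\mathrm{RSS}(G)=-2\sqrt n\,w_i\nabla\Phi_G(z_i)$. Hence

$$
\nabla\Phi_G(z_i)=0\quad\text{at every interior atom of every minimizer } G. \tag{11}
$$

Expand $e^{k^\top X_i}$ in $\Phi_*$ as a power series. The coefficients of $k^\alpha/\alpha!$ and $v^{(u)}k^\alpha/\alpha!$ are centered, with variance at most $c^{1+|\alpha|}$. Thus $\|\Phi_*\|_{C^4}=\mathcal O_P(1)$.

By (3) and (7), $f_G$ and $T_G$ are Lipschitz in $m(G)$, uniformly on $\mathcal X$. Since $n^{-1}\sum_i\|\varepsilon_i\|$ converges, a term-by-term bound gives

$$
\|\widehat\Phi-\Phi_*\|_{C^4}\le c\,u_n\quad\text{with probability tending to one.} \tag{12}
$$

We also use the following expansion of the least squares inequality, proved in Appendix C.3:

$$
u_n^2\le c\sqrt n\int\Phi_*\,d(\widehat G_n-G_*)+o_P(1). \tag{13}
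$$

**Step 2 – An event of positive probability.** Let $J_j(k,v)$ be the second-order Taylor polynomial of $\Phi_*$ in $k$ at $k_j^*$. Expand it in the monomials $(k-k_j^*)^\alpha$ and $(v-v_j^*)^{(u)}(k-k_j^*)^\alpha$, where $|\alpha|\le2$.

The true keys are distinct. Hence every nontrivial linear combination of the coefficients of $J_1,\dots,J_L$ has the form

$$
\frac1{\sqrt n}\sum_{i=1}^n\frac{\langle\varepsilon_i,\,U(X_i)-f_{G_*}(X_i)V(X_i)\rangle}{T_{G_*}(X_i)},
$$

with exponential polynomials $(U,V)\ne(0,0)$. Its variance is positive by (F.2). By the central limit theorem, the coefficients converge jointly to a Gaussian law with full support.

Let $E_n$ be the event that, for every $j$, each coefficient of $J_j$ is within $\eta^2$ of the corresponding coefficient of

$$
-\tfrac12\|k-k_j^*\|^2+\eta\,(k-k_j^*)^{(1)}(v-v_j^*)^{(1)}.
$$

Then $\lim_n\mathbb P(E_n)>0$. Let $I_n$ be the event that all fitted atoms are interior. It suffices to show that $\mathbb P(E_n\cap I_n)\to0$ for a small fixed $\eta$. We work on $E_n\cap I_n$ and discard events whose probabilities tend to zero.

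**Step 3 – The keys in each cell coincide.** By Lemma A.2 and the bound $w_i\ge w_-$, every fitted key is within $\mathcal O_P(n^{-1/4})$ of the true key of its cell. With $\chi_j$ as in the proof of that lemma,

$$
\int\Phi_*\,d(\widehat G_n-G_*)=\sum_j\int\chi_jJ_j\,d(\widehat G_n-G_*)+\mathcal O_P(n^{-3/4}).
$$

The term $-\frac12\|k-k_j^*\|^2$ makes a nonpositive contribution. The rest of $J_j$ has coefficients $\mathcal O(\eta)$, so by (7) it contributes at most $c\eta u_n/\sqrt n$. Then (13) gives $u_n\le c\eta+o_P(1)$.

Suppose that one cell contains atoms $(k_1,v_1)$ and $(k_2,v_2)$ with $k_2=k_1+\zeta e$, where $\zeta>0$ and $\|e\|=1$. Write $\partial_e$ for the derivative in $k$ along $e$. Let $\gamma(k)=\nabla_v\widehat\Phi(k,v)$, which does not depend on $v$. By (12) and the definition of $E_n$, uniformly on the segment $[k_1,k_2]$,

$$
\partial_e^2\widehat\Phi(k,v_1)=-1+\mathcal O(\eta)+o_P(1),\qquad\|\partial_e^2\gamma(k)\|\le c\eta+o_P(1).
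$$

By (11), $\gamma(k_1)=\gamma(k_2)=0$. Taylor's formula then gives $\|\partial_e\gamma(k_2)\|\le\zeta(c\eta+o_P(1))$. Using (11) again,

$$
\begin{aligned}
0&=\partial_e\widehat\Phi(k_2,v_2)-\partial_e\widehat\Phi(k_1,v_1)\\
&=\langle v_2-v_1,\partial_e\gamma(k_2)\rangle+\int_0^\zeta\partial_e^2\widehat\Phi(k_1+te,v_1)\,dt
=\zeta\big(-1+\mathcal O(\eta)+o_P(1)\big).
\end{aligned}
$$

This is impossible for small $\eta$. Hence all keys in a cell are equal.

**Step 4 – Merging and splitting.** Replace each cell by one atom at its barycenter, carrying its total weight. Call the result $\bar G=\sum_j\bar w_j\delta_{\bar z_j}$. By Step 3, this changes none of $m(G)$, $f_G$, $T_G$, $\Phi_G$ and $\int\Phi_*\,dG$. By Lemma A.2, the cells are nonempty and

$$
|\bar w_j-w_j^*|+\|\bar z_j-z_j^*\|\le c\,u_n/\sqrt n.
$$

On $E_n$, both $\Phi_*(z_j^*)$ and $\nabla\Phi_*(z_j^*)$ are $\mathcal O(\eta^2)$. A first-order expansion therefore gives

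$$
\sqrt n\int\Phi_*\,d(\bar G-G_*)\le c\eta^2u_n+o_P(1).
$$

By (13), $u_n\le c\eta^2+o_P(1)$. Then (12) yields

$$
\partial_{k^{(1)}}\partial_{v^{(1)}}\widehat\Phi(\bar z_1)=\eta+\mathcal O(\eta^2)+o_P(1). \tag{14}
$$

Now split the first atom of $\bar G$ into the two atoms $(\bar k_1,\bar v_1\pm te_1)$, each of weight $\bar w_1/2$. For small $t>0$, these atoms are interior. The new measure lies in $\mathcal H_{\rm ns}$, because $L'>L$ and $\bar w_j\in(2w_-,w_+)$.

The split leaves $f_G$ and $T_G$ unchanged, so the new measure is also a minimizer, with gradient function $\widehat\Phi$. By (11), $\partial_{k^{(1)}}\widehat\Phi$ vanishes at both new atoms. Since it is affine in $v$, the left side of (14) is zero. This contradicts (14) for small $\eta$. ∎

### B.2 Proof of Theorem 4.4

Let $G$ be $\Lambda$-shared. Consider a nonempty cell $\mathcal V_j$ with mass $a$ and barycenter $(\bar k,\bar v)$. With all sums taken over this cell, (2) gives

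$$
\sum_iw_i\|v_i-\bar v\|^2=\frac1{2a}\sum_{i,i'}w_iw_{i'}\|v_i-v_{i'}\|^2\le\Lambda^2\sum_iw_i\|k_i-\bar k\|^2\le\Lambda^2\sum_iw_i\|k_i-k_j^*\|^2.
$$

Also,

$$
a\|\bar v-v_j^*\|^2\le2R\,\Big\|\sum_iw_i(v_i-v_j^*)\Big\|.
$$

The two left sides add up to $\sum_iw_i\|v_i-v_j^*\|^2$. Summing over cells and using Lemma A.2, we obtain

$$
\mathcal D(G,G_*)\lesssim(1+\Lambda^2\Delta^2)\,\Delta^{-2L}\,\mathcal M(G,G_*).
$$

The theorem now follows from (4). ∎

### B.3 Proof of Theorem 4.5

Put $\tau_*=\max\{\Delta,(\Lambda\sqrt n)^{-1/(2s-1)}\}\le1$ and $r_n=r_n(\Lambda,\Delta)$. If $\tau_*=0$, then $r_n=1$. Otherwise,

$$
r_n=\min\{1,\ n^{-1/2}\tau_*^{-(2s-2)}\},\qquad\Lambda\tau_*\ge n^{-1/2}\tau_*^{-(2s-2)}, \tag{15}
$$

and the last inequality is an equality when $\tau_*>\Delta$.

**Step 1 – Upper bound.** Define

$$
\Psi(G)=\inf_{0<\tau\le1}\big[\omega_G(\tau)+n^{-1/2}\tau^{-(2s-2)}\big].
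$$

Given $G,G'\in\mathcal G(\infty,0)$, choose a nearly optimal $\tau$ for each and apply Lemma A.3 at the smaller one. Since $\omega_G$ is nondecreasing, this gives

$$
\mathcal W(G,G')\lesssim\big(1+\sqrt n\,\mathcal M(G,G')\big)\big(\Psi(G)+\Psi(G')\big). \tag{16}
$$

We claim that $\Psi\lesssim r_n$ on $\mathcal G(\Lambda,\Delta)$. Taking $\tau=1$ gives $\Psi\lesssim1$. If $\tau_*>0$, take $\tau=\tau_*/2$ as well. When $\tau_*=\Delta$, we have $\omega_G(\tau)=0$. When $\tau_*>\Delta$, we have

$$
\omega_G(\tau)\le(1+\Lambda)\tau\le\Lambda\tau_*=n^{-1/2}\tau_*^{-(2s-2)}.
$$

This proves the claim. By (4) and (16), least squares satisfies $\mathbb E\,\mathcal W(\widehat G_n,G_*)\lesssim r_n$.

**Step 2 – Adaptation.** Let $\widehat G_n$ be a least squares estimator over $\mathcal G(\infty,0)$. Among the members $G$ of this class with $\mathcal M(G,\widehat G_n)\le c_0t/\sqrt n$, let $\widetilde G_n$ minimize $\Psi$ up to a factor of two.

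By (4), $G_*$ is feasible with probability at least $1-e^{-t^2}$. In that case $\Psi(\widetilde G_n)\le2\Psi(G_*)$ and $\mathcal M(\widetilde G_n,G_*)\le2c_0t/\sqrt n$. Then (16) gives $\mathcal W(\widetilde G_n,G_*)\lesssim t\,r_n$.

**Step 3 – A curve of measures with matching moments.** Consider the map

$$
(w_i,t_i)_{i\in[s]}\mapsto\Big(\sum_iw_it_i^j\Big)_{j=0}^{2s-1}.
$$

Its Jacobian is nonsingular at positive weights and distinct nodes. Indeed, a vector in the left kernel defines a polynomial of degree at most $2s-1$ with $s$ double roots.

Start from $\pi_0=w_0\sum_{i=1}^s\delta_{2i}$, with $w_0=1/s$. The inverse function theorem gives positive $s$-atom measures $\pi_u$, for $0\le u\le u_0$, whose nodes and weights are smooth in $u$ and which satisfy

$$
\int t^j\,d(\pi_u-\pi_0)=0\quad(0\le j\le2s-2),\qquad\int t^{2s-1}\,d(\pi_u-\pi_0)=u. \tag{17}
$$

For small $u_0$, the nodes lie in $[0,3s]$ and are at least $1$ apart. By smoothness, the moment differences of degree at most $2L'$ are $\lesssim u$.

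**Step 4 – Lower bound.** Suppose first that $\tau_*>0$. Put

$$
\tau=\min\{\tau_*,1/(3s)\},\qquad a=\min\{\Lambda\tau,1/(3s)\}.
$$

Then $\Delta\le\tau\le a\le\Lambda\tau$. Let $G_u$ be the image of $\pi_u$ under $t\mapsto(\tau te_1,\,ate_1)\in\mathbb R^d\times\mathbb R^q$. This measure belongs to $\mathcal G(\Lambda,\Delta)$. By (17),

$$
\mathcal M(G_u,G_0)\lesssim u\,(\tau^{2s-1}+a\tau^{2s-2})\lesssim ua\tau^{2s-2}.
$$

Let $\psi(t)=t^{2s-1}$ on $[0,3s]$, extended continuously by constants. A small constant multiple of $a\,\psi(v^{(1)}/a)$ is an admissible test function for $\mathcal W$. Hence $\mathcal W(G_u,G_0)\gtrsim ua$.

Choose $u=\min\{u_0,\ n^{-1/2}/(a\tau^{2s-2})\}$. By (3), the Kullback–Leibler divergence between the two sample laws is

$$
\mathrm{KL}=\frac n{2\nu^2}\|f_{G_u}-f_{G_0}\|^2_{L^2(\mu)}\lesssim1.
$$

Le Cam's two-point method with the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) shows that the minimax risk is at least

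$$
\tfrac14\,\mathcal W(G_u,G_0)\,e^{-\mathrm{KL}}\gtrsim\min\{a,\ n^{-1/2}\tau^{-(2s-2)}\}.
$$

Since $\tau_*/(3s)\le\tau\le\tau_*$, (15) shows that the right side is at least $r_n/(3s)$.

If $\tau_*=0$, the class is $\mathcal G(\infty,0)$. It contains $\mathcal G(\infty,\Delta')$ for every $\Delta'>0$, and $r_n(\infty,\Delta')=1$ for small $\Delta'$. The lower bound follows from the previous case. ∎

### B.4 Proof of Corollary 4.6

The upper bound is part of Theorem 4.5. For the lower bound, construct $\pi_u$ as in (17), with $w_0$ in the given interval. Take $u_0$ small enough that all weights stay in that interval. Let $G_u$ be the image of $\pi_u$ under $t\mapsto z(\tau t)$, for small $\tau>0$.

Expand each moment function along the curve to degree $2s-2$. By (17), $\mathcal M(G_{u_0},G_0)=\mathcal O(\tau^{2s-1})$. Next, use a small constant multiple of the test function

$$
z\mapsto\tau\,\psi\Big(\frac{\langle z-z(0),z'(0)\rangle}{\tau\|z'(0)\|^2}\Big).
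$$

At $z(\tau t)$, the argument of $\psi$ is $t+\mathcal O(\tau)$. Hence $\mathcal W(G_{u_0},G_0)\ge c\tau(u_0-\mathcal O(\tau))$. Take $\tau$ to be a small constant times $n^{-1/(4s-2)}$ and apply the two-point bound. ∎

## C Additional Proofs

### C.1 Proof of Proposition 4.1

Exponentials of distinct real polynomials without constant terms are linearly independent over the polynomials. To see this, take a nontrivial relation and restrict it to a generic line through the origin. The exponents stay distinct and the nonzero coefficients stay nonzero, so one term dominates at infinity.

Suppose that $U=f_GV$ almost everywhere. Multiplying by $T_G$ gives

$$
\sum_{j=1}^Ne^{x^\top A_jx+a_j}(U-h_jV)+\int(U-vV)\,e^{k^\top x}\,dG=0.
$$

The left side is analytic and vanishes on a set of positive Lebesgue measure, so it vanishes identically. The integral is an exponential polynomial. By the independence above, $U=h_jV$ for every $j$ whose quadratic form is nonzero. Thus $(h_j-h_{j'})V\equiv0$, which forces $V\equiv0$ and then $U\equiv0$. ∎

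### C.2 Proof of Proposition 4.2

**Step 1 – Equivalence of distances.** By (F.1), the functions $f_G$, $T_G$ and $1/T_G$ are uniformly bounded on $\mathcal X$. Equation (1) gives

$$
T_G(x)\big(f_G(x)-f_{G'}(x)\big)=\int\big(v-f_{G'}(x)\big)e^{k^\top x}\,d(G-G'). \tag{18}
$$

The upper bound in (3) follows from (7).

Suppose that the lower bound fails. Then there are pairs $(G_l,G_l')$ with $\mathcal M_l=\mathcal M(G_l,G_l')>0$ and $\|f_{G_l}-f_{G_l'}\|_{L^2(\mu)}/\mathcal M_l\to0$. Write each measure with $L'$ atoms, allowing zero weights, and pass to a subsequence along which all atoms and weights converge. Then $f_{G_l'}\to f_{G'}$ uniformly on $\mathcal X$, for some $G'\in\mathcal G_{L'}$. Define entire functions on $\mathbb C^d$ by

$$
U_l(x)=\frac1{\mathcal M_l}\int v\,e^{k^\top x}\,d(G_l-G_l'),\qquad V_l(x)=\frac1{\mathcal M_l}\int e^{k^\top x}\,d(G_l-G_l').
$$

By (7), they are uniformly bounded on compact sets. By Montel's theorem, a subsequence converges locally uniformly, with all derivatives, to a pair $(U,V)$. The derivatives of $(U_l,V_l)$ at the origin of order at most $2L'-1$ form a unit vector. Hence $(U,V)\ne(0,0)$.

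Let $k_{l,1},\dots,k_{l,2L'}$ be the keys of $G_l$ and $G_l'$. For each $u\in[d]$, the operator

$$
\prod_{i=1}^{2L'}\big(\partial_{x^{(u)}}-k_{l,i}^{(u)}\big)
$$

annihilates $U_l$ and $V_l$. In the limit, $U$ and $V$ satisfy, in each variable, a monic differential equation with constant coefficients and real characteristic roots. Solving these equations one variable at a time shows that $U$ and $V$ are exponential polynomials.

Finally, dividing (18) by $\mathcal M_l$ and passing to the limit gives $U=f_{G'}V$ almost everywhere. This contradicts (F.2) and proves (3).

**Step 2 – Least squares.** Put $g_G=f_G-f_{G_*}$ and

$$
Z_G=\frac1n\sum_{i=1}^n\Big[2\langle\varepsilon_i,g_G(X_i)\rangle-\|g_G(X_i)\|^2+\|g_G\|_{L^2(\mu)}^2\Big].
$$

The inequality $\mathrm{RSS}(\widehat G_n)\le\mathrm{RSS}(G_*)+1$ reads

$$
\|g_{\widehat G_n}\|^2_{L^2(\mu)}\le Z_{\widehat G_n}+1/n. \tag{19}
$$

For an exact estimator, the term $1/n$ is absent.

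The summands of $Z_G-Z_{G'}$ are independent and centered. By (3), their absolute values are $\lesssim(1+\|\varepsilon_i\|)\mathcal M(G,G')$. Hence $Z_G-Z_{G'}$ has sub-Gaussian norm $\lesssim n^{-1/2}\mathcal M(G,G')$.

We use the following consequence of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Suppose that a process is indexed by a subset of a ball of radius $r$ in $\mathbb R^p$, and that its increments have sub-Gaussian norm at most $K$ times the distance. Then its oscillation is at most an absolute constant times $Kr(\sqrt p+y)$, with probability at least $1-2e^{-y^2}$.

Index $Z_G$ by $m(G)$ and note that $Z_{G_*}=0$. With probability at least $1-2e^{-y^2}$,

$$
\sup_{\mathcal M(G,G_*)\le r}|Z_G|\lesssim r(1+y)/\sqrt n. \tag{20}
$$

If $r/2<\mathcal M(\widehat G_n,G_*)\le r$, then (3) and (19) give $Z_{\widehat G_n}\ge c_1r^2-1/n$. Take $y=c_2\sqrt n\,r$ in (20), with $c_2$ small. Once $\sqrt n\,r$ exceeds a large constant, this event has probability at most $2e^{-c_2^2nr^2}$. Summing over $r=2^jc_0t/\sqrt n$ for $j\ge1$, with $c_0$ large, proves (4). ∎

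### C.3 Proof of inequality (13)

By (18),

$$
\sqrt n\int\Phi_*\,d(G-G_*)=\sum_{i=1}^n\langle\varepsilon_i,g_G(X_i)\rangle\frac{T_G(X_i)}{T_{G_*}(X_i)}.
$$

Thus $Z_G'=Z_G-2n^{-1/2}\int\Phi_*\,d(G-G_*)$ is the average of the centered variables

$$
2\langle\varepsilon_i,g_G(X_i)\rangle\Big(1-\frac{T_G(X_i)}{T_{G_*}(X_i)}\Big)-\|g_G(X_i)\|^2+\|g_G\|^2_{L^2(\mu)}.
$$

Each term contains two factors that vanish at $G_*$ and are Lipschitz in $m(G)$. On $\{\mathcal M(G,G_*)\le r\}$, the increments of $Z'$ therefore have sub-Gaussian norm $\lesssim r\,n^{-1/2}\mathcal M(G,G')$. As in (20), the supremum of $|Z_G'|$ on this set has expectation $\lesssim r^2/\sqrt n$.

Take $r=c_0t/\sqrt n$, use (4), and let $t$ be arbitrarily large. This shows that $nZ'_{\widehat G_n}=o_P(1)$. Substituting into the exact form of (19) and applying (3) gives (13). ∎

## D Related Work

**Analysis of prompt-based techniques.** The MoE view of prefix-tuning is due to Le et al. (2024). The regression model, the two reparameterizations and the question studied here come from Le et al. (2025), which is the closest earlier work. Their proof of (R1) already splits an atom into two atoms with the same key. Diep et al. (2025) state pointwise $\sqrt{\log(n)/n}$ bounds for zero-initialized attention, whose normalization differs from (1).

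**Mixture of experts.** Nguyen et al. (2025) give pointwise upper bounds for strongly identifiable experts and bounds of type (R1) for linear experts. Nguyen et al. (2026b) study expert separation in Gaussian MoE. Zhang & Zhang (2026) exhibit exact symmetries that invalidate certain inverse bounds for softmax-gated Gaussian MoE. The last two works concern conditional densities, which carry information about higher moments of the expert outputs. The regression function (1) depends only on moments that are at most linear in $v$.

**Finite mixtures.** The contrast between pointwise and minimax rates, and the exponent $1/(4s-2)$ for ordinary mixtures, are due to Heinrich & Kahn (2018). Wu & Yang (2020) developed moment comparison by polynomial interpolation, including bounds for separated atoms. Our lower bounds adapt the moment matching of these two papers. The idea of removing the logarithm through a finite moment parameterization is taken from Doss et al. (2023). Recent refinements treat heterogeneous rates (Le et al., 2026) and dependence on separation and cluster size (Nguyen et al., 2026a;c). These results use moments of high degree in all coordinates of the atoms. Lemma A.3 recovers keys and values jointly from moments of degree at most one in the values, and this gives the sharp dependence on $\Lambda$.

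**Overfitted models.** The function $\Phi_G$ is a regression analogue of the gradient function of Lindsay (1983). Splitting a unit without changing the fitted function, in order to test optimality, follows an idea of Fukumizu & Amari (2000).
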